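\documentclass[11pt,a4paper]{scrartcl}

\usepackage{amsmath,amsfonts}
\usepackage[a4paper]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\newtheorem{ass}{{Assumption $\mathcal{A}$.\negthickspace}}
\newenvironment{proof}[1][\negthickspace]{\par\noindent\textbf{Proof\thickspace#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}

\newcommand{\E}{\operatorname{E}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\fp}{f_{\mathrm{param}}}

\begin{document}

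\title{Beyond Whittle revisited: A short proof of posterior consistency for the nonparametrically corrected likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\textbf{Abstract.}
The corrected likelihood of Kirch, Edwards, Meier and Meyer adjusts a parametric time series model nonparametrically in the frequency domain. Their main theorem states that a Bernstein-Dirichlet prior on the correction yields an $L_1$-consistent pseudo-posterior. We give a short, self-contained proof which needs no contiguity, no tests, no sieve and no general consistency theorem. It compares the Fourier coefficients standardised by the true spectral density with those standardised by a posterior draw, and controls both by the same Gaussian moment bound. The prior is not truncated, and the assumptions are weaker than the original ones.
\end{abstract}

\section{Introduction}
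A Bayesian analysis of a stationary time series has to commit to a likelihood. A parametric one, such as that of an autoregression, is accurate if the model fits and misleading if it does not. The approximation of \citet{Whittle57} leaves the spectral density free, but treats the Fourier coefficients as independent. \citet{Kirch19} combine the two by rescaling the Fourier coefficients of a parametric working model. They put the Bernstein polynomial prior of \citet{Petrone99} on the correction and state in their Theorem~3.2 that the pseudo-posterior is consistent for Gaussian data. For the Whittle likelihood, this result is due to \citet{Choudhuri04a}. All our references to the text of \citet{Kirch19} are to its arXiv version of January 2017.

The original proof has several layers. The corrected likelihood is shown to be contiguous to the Whittle likelihood, and thereby to the true one, using the contiguity theorem of \citet{Choudhuri04b} and their estimates for determinants and inverses of Toeplitz matrices. Next, the theorem of \citet{Schwartz65} is extended to dependent data, and its conditions on means and variances of log-likelihood ratios are checked. An exponentially powerful test against a single alternative is then constructed. For prior positivity, and for the passage to tests that are uniform over a sieve, the reader is referred to \citet{Choudhuri04a}.

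Later work has widened the scope of these results. \citet{Meier20} follow essentially the same steps for the multivariate Whittle likelihood, with a prior restricted to uniformly bounded spectral densities. \citet{Liu24} prove contiguity for a multivariate corrected likelihood. \citet{Tang23} avoid contiguity by a uniform law of large numbers and cover non-Gaussian data. However, they restrict the prior to a compact set of functions with a common Lipschitz bound and a common positive lower bound. None of these results contains the theorem of \citet{Kirch19}, whose prior charges functions that are arbitrarily steep, arbitrarily large and arbitrarily close to zero. We know of no other proof for this unrestricted prior.

Our proof starts from a simple observation. Standardise the Fourier coefficients once by the true spectral density and once by a draw from the posterior. If the squares average to about one over short blocks of frequencies in both cases, and if the draw varies little on most blocks, then the two spectral densities are close. For the first standardisation, a Gaussian moment bound controls the block averages. The same bound would apply to the second if the data came from the Bayesian model itself, and Jensen's inequality carries it over to the true distribution. The likelihood then has to be compared with the true density only in a small uniform neighbourhood of the true correction.

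This change of measure is not new. It is the entropy inequality of \citet{Donsker75}, combined with the comparison of the true and the prior predictive distribution due to \citet{Barron88,Barron99}; see \citet{Kleijn21} for a general theory of such comparisons. Closest in method is Theorem~3.2 of \citet{Zhang06}, where the entropy inequality and a maximum over a sign give weak consistency for i.i.d.\ data. We also use the circulant approximation of Toeplitz matrices \citep{Gray06} and two ideas from the earlier consistency proofs \citep{Choudhuri04a,Kirch19}: the prior charges uniform neighbourhoods, and for a known normalising constant only deviations in one direction matter. Our contribution is the blockwise comparison of the two standardisations, which turns these tools into a direct proof of $L_1$-consistency. No result of the papers cited above is assumed.

Section~\ref{sec:likelihood} expresses the likelihoods through standardised Fourier coefficients. Section~\ref{sec:bayes} describes the prior and states the theorem, and Section~\ref{sec:conclusion} closes with a short discussion. All proofs are in Appendix~\ref{sec:proofs}.

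\section{Likelihood approximation and standardised coefficients}\label{sec:likelihood}

\subsection{Fourier coefficients revisited}
Let $\bZ_n=(Z_1,\ldots,Z_n)^T$, $\lambda_j=2\pi j/n$ and $N=\lfloor (n-1)/2\rfloor$. The real Fourier matrix $F_n$ is the orthogonal $n\times n$ matrix whose rows, as functions of $t=1,\ldots,n$, are $n^{-1/2}$ times
\[
1,\quad \sqrt2\cos(t\lambda_1),\quad -\sqrt2\sin(t\lambda_1),\quad\ldots,\quad \sqrt2\cos(t\lambda_N),\quad -\sqrt2\sin(t\lambda_N),\quad (-1)^t,
\]
the last of these being present only for even $n$. Row $i$ belongs to the frequency
\begin{equation}\label{eq:cells}
\omega_i=\frac{2\pi\lfloor i/2\rfloor}{n}\in\left[\frac{\pi(i-1)}{n},\frac{\pi i}{n}\right],\qquad i=1,\ldots,n.
\end{equation}
For a positive function $f$ on $[0,\pi]$, put $D_n(f)=2\pi\diag(f(\omega_1),\ldots,f(\omega_n))$. We call $D_n(f)^{-1/2}F_n\bZ_n$ the coefficients \emph{standardised by} $f$. The Whittle likelihood models them as $N(0,I_n)$, where $I_n$ is the identity matrix.

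Suppose that the time series has autocovariance function $\gamma$ and spectral density $f(\lambda)=(2\pi)^{-1}\sum_{h\in\mathbb Z}\gamma(h)e^{-\mathrm{i}h\lambda}$. With $\Sigma_n(f)=(\gamma(s-t))_{s,t=1}^n$, the exact covariance matrix of the standardised coefficients is
\[
S_n(f)=D_n(f)^{-1/2}F_n\Sigma_n(f)F_n^TD_n(f)^{-1/2}.
\]
We need only two crude facts about it. Here $\|\cdot\|_F$ is the Frobenius norm.

\begin{proposition}\label{prop:S}
Let $\sum_h|\gamma(h)|<\infty$ and $\min f>0$.
\begin{enumerate}
\item[(a)] The eigenvalues of $S_n(f)$ lie in $[1/\kappa,\kappa]$, where $\kappa=\max f/\min f$.
\item[(b)] $\displaystyle \|S_n(f)-I_n\|_F\le \frac{1}{2\pi\min f}\sum_{h\in\mathbb Z}|\gamma(h)|\min(|h|,n)^{1/2}=o(\sqrt n)$.
\end{enumerate}
\end{proposition}

\subsection{The corrected likelihood}
As in the consistency theorem of \citet{Kirch19}, the working model is a fixed stationary Gaussian model with mean zero. Let $\fp$ be its spectral density and $p_{\mathrm{param}}$ the density of $N(0,\Sigma_n(\fp))$. With $C_n=D_n(f)D_n(\fp)^{-1}$, the corrected likelihood is
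\[
p^C_{\mathrm{param}}(\bZ_n|f)=\det(C_n)^{-1/2}\,p_{\mathrm{param}}(F_n^TC_n^{-1/2}F_n\bZ_n).
\]
This is the density of $F_n^TC_n^{1/2}F_n\bW$ for $\bW\sim p_{\mathrm{param}}$. The coefficients of this vector, standardised by $f$, equal $D_n(\fp)^{-1/2}F_n\bW$. Hence
\begin{equation}\label{eq:pivot}
D_n(f)^{-1/2}F_n\bZ_n\sim N(0,S_n(\fp))\qquad\text{under }p^C_{\mathrm{param}}(\cdot|f).
\end{equation}
This distribution is the same for every positive $f$, however irregular.

\section{Bayesian semiparametric inference for the spectral density}\label{sec:bayes}

\subsection{Prior for the correction}
Fix $0\le\eta\le1$ and write $f=c\,\fp^\eta$. Under the Bernstein-Dirichlet prior $\Pi$,
\begin{equation}\label{eq:prior}
c(\pi x)=\tau\sum_{j=1}^k w_j\;k\binom{k-1}{j-1}x^{j-1}(1-x)^{k-j},\qquad 0\le x\le1,
\end{equation}
is $\tau$ times a mixture of beta densities, with weights $w_j=G\big(\frac{j-1}{k},\frac jk\big]$. Here $G$ is a Dirichlet process on $[0,1]$ with base measure $MG_0$, $M>0$, and $k$ is independent of $G$ with probability function $p_k$ on $\{1,2,\ldots\}$. We write $\theta=(k,G)$ and $p_n(\cdot|c)=p^C_{\mathrm{param}}(\cdot|c\,\fp^\eta)$. The prior predictive density and the pseudo-posterior are
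\[
\bar p_n(\mathbf z)=\int p_n(\mathbf z|c)\,\Pi(d\theta),\qquad
\Pi_n(d\theta|\bZ_n)=\frac{p_n(\bZ_n|c)\,\Pi(d\theta)}{\bar p_n(\bZ_n)}.
\]

\subsection{Posterior consistency}
The data and the working model are required to satisfy the following.

\begin{ass}\label{ass:1}
\begin{enumerate}
\item The Gaussian working model has absolutely summable autocovariances $\gamma_{\mathrm{param}}$, and $\min\fp>0$.
\item The time series $\{Z_t\}$ is stationary and Gaussian with mean zero. Its autocovariances $\gamma_0$ are absolutely summable, and its spectral density satisfies $\min f_0>0$.
\end{enumerate}
\end{ass}

We write $P_{n,f_0}$ for the law of $\bZ_n$, $p_{n,f_0}$ for its density and $\|\cdot\|_1$ for the norm of $L_1[0,\pi]$. The true correction $c_0=f_0/\fp^\eta$ is continuous and positive.

\begin{theorem}\label{thm:main}
Fix $0\le\eta\le1$. Suppose that Assumption~$\mathcal A$.\ref{ass:1} holds and that
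\begin{itemize}
\item[(P1)] $p_k(k)>0$ for all $k$, and $\sum_k e^{\zeta k}p_k(k)<\infty$ for some $\zeta>0$,
\item[(P2)] $G_0$ gives positive mass to every non-empty open subinterval of $[0,1]$,
\item[(P3)] $\tau$ is fixed at its true value $\int_0^1c_0(\pi x)\,dx$.
\end{itemize}
Then
\[
\E_{P_{n,f_0}}\int\|c-c_0\|_1\,\Pi_n(d\theta|\bZ_n)\to0.
\]
In particular, $\Pi_n(c:\|c-c_0\|_1>\epsilon\,|\,\bZ_n)\to0$ in $P_{n,f_0}$-probability for every $\epsilon>0$.
\end{theorem}

This contains Theorem~3.2 of \citet{Kirch19}. They require in addition that $\sum_h|h|^\alpha|\gamma(h)|<\infty$ for both autocovariance functions and some $\alpha>1$. Their condition $0<p_k(k)\le Be^{-bk\log k}$ implies (P1), which also admits geometric priors. Their $G_0$ has a continuous density bounded away from zero, which implies (P2). Condition (P3) is the same as theirs.

The proof of the theorem does not depend on the following three remarks.

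\begin{remark}\label{rem:contiguity}
The contiguity result of \citet[Theorem~3.1]{Kirch19} is a by-product. Suppose that Assumption~$\mathcal A$.\ref{ass:1} holds and that $\sum_h|h|^{1/2}|\gamma(h)|<\infty$ for $\gamma=\gamma_0$ and $\gamma=\gamma_{\mathrm{param}}$. Then the true law of $\bZ_n$ and its laws under the Whittle and the corrected likelihood at $f_0$ are mutually contiguous.
\end{remark}

\begin{remark}\label{rem:boundary}
In their computations, \citet{Kirch19} set the Fourier coefficients at the frequencies $0$ and $\pi$ to zero and drop the corresponding factors of $\det C_n$. Theorem~\ref{thm:main} holds for this variant too.
\end{remark}

\begin{remark}
The analysis of the test in Lemma~A.2 of the arXiv version of \citet{Kirch19} treats a matrix $S^{1/2}RS^{-1/2}$, with $S$ positive definite and $R$ diagonal, as normal. Since its eigenvalues are real, it is normal only if it is symmetric, that is, only if $R$ and $S$ commute. No such step occurs below.
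\end{remark}

\section{Conclusion}\label{sec:conclusion}
Consistency under the corrected likelihood follows from three elementary estimates: a deterministic comparison of two standardisations, a Gaussian moment bound, and a bound on the divergence between the true and the prior predictive distribution. By \eqref{eq:pivot}, one moment bound serves all corrections at once. This is why neither tests nor a truncation of the prior are needed.

Like the original theorem, ours assumes Gaussian data, a fixed working model and a known $\tau$. Knowledge of $\tau$ is what excludes tall narrow peaks of $c$ carrying substantial mass. It would be interesting to see whether an equally short argument exists when $\tau$ is given a prior.

\appendix
\section{Appendix: Proofs}\label{sec:proofs}

\begin{proof}[of Proposition~\ref{prop:S}]
Since $\mathbf x^T\Sigma_n(f)\mathbf x=\int_{-\pi}^\pi|\sum_tx_te^{\mathrm it\lambda}|^2f(\lambda)\,d\lambda$, the eigenvalues of $\Sigma_n(f)$ lie between $2\pi\min f$ and $2\pi\max f$. So do those of $D_n(f)$, which gives (a). For (b), note that
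\[
\big(F_n^TD_n(f)F_n\big)_{s,t}=\frac{2\pi}{n}\sum_{j=0}^{n-1}f(\lambda_j)e^{\mathrm i(s-t)\lambda_j}=\sum_{h\equiv s-t\ (\mathrm{mod}\ n)}\gamma(h).
\]
For given $h$, there are $n$ pairs $(s,t)$ with $s-t\equiv h$, and $\min(|h|,n)$ of them have $s-t\ne h$. By the triangle inequality, $\Delta=\Sigma_n(f)-F_n^TD_n(f)F_n$ therefore satisfies $\|\Delta\|_F\le\sum_h|\gamma(h)|\min(|h|,n)^{1/2}$. This is $o(\sqrt n)$ by dominated convergence. Finally, $S_n(f)-I_n=D_n(f)^{-1/2}F_n\Delta F_n^TD_n(f)^{-1/2}$.
\end{proof}

In the next three lemmas the assumptions of Theorem~\ref{thm:main} are in force. By (P2), the weights in \eqref{eq:prior} are almost surely positive, and hence so is $c$ on all of $[0,\pi]$. Write $S_0=S_n(f_0)$ and $S=S_n(\fp)$, and let $\kappa\ge1$ be the larger of their constants in Proposition~\ref{prop:S}(a). The two standardisations
\[
\bX=D_n(f_0)^{-1/2}F_n\bZ_n,\qquad \bY=D_n(c\,\fp^\eta)^{-1/2}F_n\bZ_n
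\]
are linked by
\begin{equation}\label{eq:link}
c_0(\omega_i)X_i^2=c(\omega_i)Y_i^2,\qquad i=1,\ldots,n.
\end{equation}
Split $\{1,\ldots,n\}$ into $\lceil n/m\rceil$ blocks $J$ of at most $m$ consecutive indices, and put
\[
\Psi(\mathbf x)=\sum_J\Psi_J(\mathbf x),\qquad \Psi_J(\mathbf x)=\Big|\sum_{i\in J}(x_i^2-1)\Big|.
\]
The first lemma is deterministic.

\begin{lemma}\label{lem:compare}
Let $a=\max c_0$ and let $\rho$ be the modulus of continuity of $c_0$. For every positive $c$ of the form \eqref{eq:prior},
\[
\frac{\|c-c_0\|_1}{2\pi}\le\frac an\big(\Psi(\bX)+\Psi(\bY)\big)+\frac{2\tau mk}{n}+\rho\Big(\frac{\pi m}{n}\Big).
\]
\end{lemma}
\begin{proof}
For a block $J$, let $\Lambda_J$ be the union of the intervals in \eqref{eq:cells} with $i\in J$. It has length $\pi|J|/n\le\pi m/n$. Put $u=\max_{\Lambda_J}c$ and $v=\min_{\Lambda_J}c_0$. By \eqref{eq:link}, $v\sum_{i\in J}X_i^2\le u\sum_{i\in J}Y_i^2$. If $u<v$, then $u,v\le a$ and so
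\[
|J|(v-u)\le u\sum_{i\in J}(Y_i^2-1)-v\sum_{i\in J}(X_i^2-1)\le a\big(\Psi_J(\bX)+\Psi_J(\bY)\big).
\]
If $u\ge v$, the outer inequality is trivial. Writing $\osc_Jc=u-\min_{\Lambda_J}c$, we obtain on $\Lambda_J$
\[
(c_0-c)_+\le\frac a{|J|}\big(\Psi_J(\bX)+\Psi_J(\bY)\big)+\osc_Jc+\rho\Big(\frac{\pi m}n\Big).
\]
Now integrate over $\Lambda_J$ and sum over $J$. Each beta density in \eqref{eq:prior} is unimodal and, being $k$ times a binomial probability, at most $k$. Thus $c$ has total variation at most $2\tau k$, and $\sum_J\osc_Jc\le2\tau k$. Finally, $c$ and $c_0$ have the same integral by (P3), so that $\|c-c_0\|_1=2\int_0^\pi(c_0-c)_+$.
\end{proof}

The second lemma will be applied to both $\bX$ and $\bY$.

\begin{lemma}\label{lem:moment}
Let $\bV\sim N(0,A)$ with $A=S_0$ or $A=S$. For fixed $m\ge16\kappa^2$ and $n\to\infty$,
\[
\log\E e^{\Psi(\bV)/\sqrt m}\le\frac{3\kappa^2n}{m}+o(n).
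\]
\end{lemma}
\begin{proof}
We have $\Psi(\bV)=\max_\sigma(\bV^T\sigma\bV-\tr\sigma)$, where $\sigma$ runs through the $2^{\lceil n/m\rceil}$ diagonal matrices whose diagonal entries are $\pm1$ and constant on blocks. Put $t=1/\sqrt m$. The eigenvalues $\mu_i$ of $A^{1/2}\sigma A^{1/2}$ sum to $\tr(\sigma A)$ and satisfy $|\mu_i|\le\kappa$, so $|2t\mu_i|\le1/2$. As $-\log(1-x)\le x+x^2$ for $|x|\le1/2$,
\[
\log\E e^{t(\bV^T\sigma\bV-\tr\sigma)}=-\frac12\sum_{i=1}^n\log(1-2t\mu_i)-t\tr\sigma\le t\tr\big(\sigma(A-I_n)\big)+\frac{2\kappa^2n}{m}.
\]
By the Cauchy-Schwarz inequality and Proposition~\ref{prop:S}(b), the last trace is at most $\sqrt n\,\|A-I_n\|_F=o(n)$. Bounding the maximum of the exponentials by their sum adds $\lceil n/m\rceil\log2\le\kappa^2n/m+1$.
\end{proof}

Write $\KL(P,Q)=\E_P\log(dP/dQ)\ge0$ for the Kullback-Leibler divergence, and likewise for densities. For positive definite $A$ and $B$, adding the reverse divergence cancels the determinants and gives
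\begin{align}
\KL\big(N(0,A),N(0,B)\big)&\le\tfrac12\tr(B^{-1}A+A^{-1}B-2I_n)\notag\\
&=\tfrac12\|B^{-1/2}(A-B)A^{-1/2}\|_F^2\le\frac{\|A-B\|_F^2}{2\lambda_{\min}(A)\lambda_{\min}(B)}.\label{eq:gauss}
\end{align}

\begin{lemma}\label{lem:KL}
$K_n:=\KL(p_{n,f_0},\bar p_n)=o(n)$.
\end{lemma}
\begin{proof}
Fix $0<\delta\le1/2$ and let $U=\{\theta:\|c/c_0-1\|_\infty<\delta\}$. We first check that $\Pi(U)>0$. The weights $w_j=\tau^{-1}\int_{(j-1)/k}^{j/k}c_0(\pi x)\,dx$ sum to one by (P3), and $|\tau kw_j-c_0(\pi\frac{j-1}{k-1})|\le\rho(\pi/k)$ for $k\ge2$. With these weights, \eqref{eq:prior} is therefore within $\rho(\pi/k)$ of the Bernstein polynomial of degree $k-1$ of $c_0(\pi\,\cdot)$. By Bernstein's approximation theorem, $\|c/c_0-1\|_\infty<\delta$ for some $k$. For this $k$, the inequality persists on a neighbourhood of $(w_1,\ldots,w_k)$ in the simplex. Since $p_k(k)>0$, and since by (P2) the prior of the weights is a Dirichlet distribution with positive parameters, $\Pi(U)>0$.

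Jensen's inequality gives $\log\bar p_n\ge\log\Pi(U)+\int\log p_n(\cdot|c)\,\Pi(d\theta|U)$, whence
\[
K_n\le-\log\Pi(U)+\sup_{\theta\in U}\KL\big(p_{n,f_0},p_n(\cdot|c)\big).
\]
The divergence is unchanged by the bijection $\bZ_n\mapsto\bX$. Under $p_{n,f_0}$ we have $\bX\sim N(0,S_0)$. Under $p_n(\cdot|c)$ we have $\bX=R\bY\sim N(0,RSR)$ by \eqref{eq:pivot}, where $R=\diag\big(\sqrt{c(\omega_i)/c_0(\omega_i)}\big)$. Uniformly on $U$, Proposition~\ref{prop:S} yields $\lambda_{\min}(RSR)\ge1/(2\kappa)$ and
\[
\|RSR-S_0\|_F\le\|R(S-I_n)R\|_F+\|R^2-I_n\|_F+\|I_n-S_0\|_F\le\delta\sqrt n+o(\sqrt n).
\]
By \eqref{eq:gauss}, $\limsup_nK_n/n\le\kappa^2\delta^2$, and $\delta$ was arbitrary.
\end{proof}

It remains to change measure. Let $P$ and $Q$ be equivalent probability measures with $\KL(P,Q)<\infty$, and let $H\ge0$ be measurable. Jensen's inequality applied to $\E_Qe^H=\E_P\exp\big(H-\log\frac{dP}{dQ}\big)$ gives the entropy inequality
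\begin{equation}\label{eq:entropy}
\E_PH\le\KL(P,Q)+\log\E_Qe^H.
\end{equation}

\begin{proof}[of Theorem~\ref{thm:main}]
Consider two joint laws of $(\theta,\bZ_n)$:
\begin{align*}
\PP(d\theta,d\mathbf z)&=\Pi_n(d\theta|\mathbf z)\,p_{n,f_0}(\mathbf z)\,d\mathbf z,\\
\QQ(d\theta,d\mathbf z)&=\Pi_n(d\theta|\mathbf z)\,\bar p_n(\mathbf z)\,d\mathbf z=\Pi(d\theta)\,p_n(\mathbf z|c)\,d\mathbf z.
\end{align*}
The claim is that $\E_\PP\|c-c_0\|_1\to0$. Since $d\PP/d\QQ=p_{n,f_0}/\bar p_n$, Lemma~\ref{lem:KL} shows that $\KL(\PP,\QQ)=K_n=o(n)$. Fix $m\ge16\kappa^2$. We bound the three random terms in Lemma~\ref{lem:compare}.

Under $\QQ$, the order $k$ has its prior distribution. By \eqref{eq:entropy} and (P1),
\[
\E_\PP k\le\zeta^{-1}\big(K_n+\log\E_\QQ e^{\zeta k}\big)=o(n).
\]
Under $\QQ$, we have $\bY\sim N(0,S)$ given $\theta$ by \eqref{eq:pivot}, and hence also unconditionally. By \eqref{eq:entropy} and Lemma~\ref{lem:moment},
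\[
\E_\PP\Psi(\bY)\le\sqrt m\,\big(K_n+\log\E_\QQ e^{\Psi(\bY)/\sqrt m}\big)\le\frac{3\kappa^2n}{\sqrt m}+o(n).
\]
Under $\PP$, we have $\bX\sim N(0,S_0)$. By Jensen's inequality and Lemma~\ref{lem:moment},
\[
\E_\PP\Psi(\bX)\le\sqrt m\,\log\E_\PP e^{\Psi(\bX)/\sqrt m}\le\frac{3\kappa^2n}{\sqrt m}+o(n).
\]
Taking $\PP$-expectations in Lemma~\ref{lem:compare} now gives
\[
\limsup_{n\to\infty}\E_\PP\|c-c_0\|_1\le\frac{12\pi a\kappa^2}{\sqrt m}.
\]
Letting $m\to\infty$ proves the first assertion. The second follows by Markov's inequality.
\end{proof}

\begin{proof}[of Remark~\ref{rem:contiguity}]
Under the three laws, $\bX$ is centred Gaussian with covariance matrix $S_0$, $I_n$ and $S$, respectively. The bound in Proposition~\ref{prop:S}(b) is now $O(1)$. By \eqref{eq:gauss}, $\KL(P_n,Q_n)=O(1)$ for any two of these laws $P_n$ and $Q_n$. For an event $E_n$ of positive probability, \eqref{eq:entropy} with $H=1_{E_n}\log(1/Q_n(E_n))$ yields
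\[
P_n(E_n)\log\frac1{Q_n(E_n)}\le\KL(P_n,Q_n)+\log2 .
\]
Hence $Q_n(E_n)\to0$ implies $P_n(E_n)\to0$.
\end{proof}

\begin{proof}[of Remark~\ref{rem:boundary}]
Let $L$ be the set of retained indices. As a function of $f$, the modified likelihood is proportional to $\prod_{i\in L}f(\omega_i)^{-1/2}\exp\big(-\frac12\bY_L^T(S^{-1})_{LL}\bY_L\big)$. Up to a constant, this is a density of the retained coefficients under which $\bY_L$ is centred Gaussian with covariance matrix $((S^{-1})_{LL})^{-1}$ for every $f$. The true covariance matrix of $\bX_L$ is $(S_0)_{LL}$.

The proof above uses only that $S$ and $S_0$ have their eigenvalues in $[1/\kappa,\kappa]$ and are at Frobenius distance $o(\sqrt n)$ from the identity. Both properties pass to principal submatrices. They also pass to inverses, because $\|A^{-1}-I\|_F\le\kappa\|A-I\|_F$. The proof therefore applies with the retained coefficients as data and with blocks that partition $L$. The omitted intervals in \eqref{eq:cells} add at most $2\pi a/n$ to $\int_0^\pi(c_0-c)_+$.
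\end{proof}

\end{document}
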